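# SHARP ORDERS OF FULL AND STRONG STABILITY IN CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional problems with $\mathcal C^2$-smooth data and a constraint $g(x)\in\Theta$, where $\Theta$ is any closed convex set, under the Robinson constraint qualification. For every $r\in[\frac12,1]$ we give a pointwise criterion for a local minimizer to be strongly stable, or equivalently fully stable, with Hölder exponent $r$ under all $\mathcal C^2$-smooth parameterizations. For $r=1$ this replaces the reducibility and nondegeneracy hypotheses of a theorem of Mordukhovich, Nghia and Rockafellar by a condition that is also necessary. When $\Theta$ is the positive semidefinite cone, we compute the criterion explicitly. The best exponent of a strongly stable minimizer that is valid for all such parameterizations is then $\frac12$, $\frac23$, $\frac34$, or $1$. All four values occur, while for general convex sets every value in $[\frac12,1]$ occurs.

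**Key words:** full stability; strong stability; Hölder exponent; degenerate constraints; generalized differentiation; semidefinite programming

**MSC2020 subject classification:** Primary: 90C31, 49J53; secondary: 90C22, 49J52

## 1 Introduction

Full stability, due to Levy, Poliquin and Rockafellar [12], requires a local minimizer to remain unique and to move in a Lipschitzian way when the cost is tilted and the parameters vary. It extends the tilt stability of [16]. Consider the problem

$$\text{minimize } \varphi(x)\ \text{ subject to }\ g(x)\in\Theta \tag{1.1}$$

with $\mathcal C^2$-smooth data and a closed convex set $\Theta$. Here full stability is closely related to Kojima's strong stability [11] and Robinson's strong regularity [17].

Mordukhovich, Nghia and Rockafellar [14] connected these notions under the Robinson constraint qualification (RCQ). By their Theorem 5.3, a strongly stable local minimizer is Hölder continuous with exponent $\frac12$ under every $\mathcal C^2$-smooth parameterization; for nonlinear programs see Gfrerer [8]. Their main Theorem 5.6 concerns nondegenerate points and $\mathcal C^2$-reducible sets. There Lipschitzian strong stability, Lipschitzian full stability, and strong regularity at a local minimizer are all equivalent to a second-order subdifferential condition. For semidefinite programs this condition becomes that of Sun [19].

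Later work has clarified the joint stability of solutions and multipliers; see Benko and Rockafellar [2], Gfrerer and Outrata [9], and Mordukhovich, Tang and Wang [15]. The papers [2, 9] dispense with reducibility, but the properties in question force the multiplier to be unique. Less is known about the solution alone:

- Benko and Rockafellar [3] allow many multipliers and obtain continuity of the solution from strong variational sufficiency. They characterize Lipschitz continuity by an additional bound on graphical derivatives of the solution mapping itself at nearby parameters.
- For degenerate nonlinear programs, Klatte and Kummer [10] characterize Lipschitzian behavior under a prescribed perturbation. They also show that it need not be determined by derivatives of the data, up to any fixed order, at the reference point.
- For semidefinite programs, an example with exponent $\frac23$ is known [4, Example 4.54]; see also [6].

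We show that a pointwise answer exists for every exponent once stability is required for all $\mathcal C^2$-smooth parameterizations, as it is in the definition of strong stability. Assuming only RCQ, we prove the following.

1. For any closed convex $\Theta$ and any $r\in[\frac12,1]$, a stationary point is a local minimizer that is stable of order $r$ if and only if the second-order condition of [14] holds at every multiplier and a new qualification condition of order $r$ holds (Theorem 4.2). The new condition is void for $r=\frac12$, and for $r=1$ it follows from the hypotheses of [14, Theorem 5.6].
2. For $\Theta=S^m_+$, the best order of a strongly stable minimizer is determined by a nilpotency index of the first-order data. It is always $\frac12$, $\frac23$, $\frac34$, or $1$, and each value occurs (Theorem 5.6 and Example 5.7).

An individual parameterization may, of course, have a better exponent than the one valid for all of them.

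Section 2 contains the definitions and the results that we quote. Section 3 relates the second-order condition to uniform growth. Section 4 proves the general characterization and compares it with strong regularity. Section 5 treats semidefinite programs, and Section 6 concludes.

All spaces are Euclidean, and $A^*$ is the adjoint of $A$. We write $S(V)$ for the space of self-adjoint operators on $V$, with the trace inner product and the semidefinite order $\succeq$, and put $S^m=S(\mathbb R^m)$. Indices of sequences are usually suppressed.

## 2 Preliminaries from Variational Analysis

Let $N_\Theta$ be the normal cone mapping of $\Theta\subset Y$. Its limiting coderivative is

$$D^*N_\Theta(y,\mu)(d)=\{z\mid (z,-d)\in N((y,\mu);\operatorname{gph}N_\Theta)\}.$$

Here $N$ is the limiting normal cone. It contains the polar of the tangent cone and has closed graph with respect to the base point. The second-order subdifferential of a function $\psi$ is $\partial^2\psi=D^*\partial\psi$; see [13].

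**Standing assumptions.** The mappings $\varphi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to Y$ are $\mathcal C^2$-smooth around $\bar x$, and $\Theta$ is closed and convex. With $\bar y:=g(\bar x)\in\Theta$ and $A:=\nabla g(\bar x)$, we assume RCQ and stationarity:

$$N_\Theta(\bar y)\cap\ker A^*=\{0\},\qquad \Lambda:=\{\lambda\in N_\Theta(\bar y)\mid \nabla\varphi(\bar x)+A^*\lambda=0\}\ne\emptyset. \tag{2.1}$$

Then $\Lambda$ is convex and compact. Put $L_0(x,\mu):=\varphi(x)+\langle\mu,g(x)\rangle$ and $H_\lambda:=\nabla^2_{xx}L_0(\bar x,\lambda)$.

A *parameterization* is a pair $(\Phi,G)$ that is $\mathcal C^2$-smooth around $(\bar x,\bar q)$ and satisfies $\Phi(\cdot,\bar q)=\varphi$ and $G(\cdot,\bar q)=g$. It generates the problems

$$\mathcal P(v,q):\qquad\text{minimize } \Phi(x,q)-\langle v,x\rangle\ \text{ subject to }\ G(x,q)\in\Theta.$$

The *affine parameterization* is

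$$\Phi(x,q)=\varphi(x),\qquad G(x,q)=g(x)+u+B(x-\bar x),\qquad q=(u,B),\quad \bar q=0, \tag{2.2}$$

where $u\in Y$ and $B:\mathbb R^n\to Y$ is linear.

Let $L(x,q,\mu):=\Phi(x,q)+\langle\mu,G(x,q)\rangle$. A point $x$ is *stationary* for $\mathcal P(v,q)$ with multiplier $\mu$ if $\nabla_xL(x,q,\mu)=v$ and $\mu\in N_\Theta(G(x,q))$. Along stationary points we have

$$(x,v,q)\to(\bar x,0,\bar q)\ \Longrightarrow\ \operatorname{dist}(\mu,\Lambda)\to0. \tag{2.3}$$

Indeed, unbounded multipliers would, after normalization, contradict RCQ, and every cluster point of the multipliers lies in $\Lambda$.

Let $M_\gamma(v,q)$ be the set of minimizers of $\mathcal P(v,q)$ subject to $\|x-\bar x\|\le\gamma$.

**Definition 2.1 (stability of order $r$).** Let $r\in[\frac12,1]$.

**(i)** The point $\bar x$ is *strongly stable* if every parameterization admits neighborhoods $U$ of $\bar x$ and $Q$ of $\bar q$ such that $\mathcal P(0,q)$ has exactly one stationary point $x(q)\in U$ for $q\in Q$, and $x(\cdot)$ is continuous. It is *strongly stable of order $r$* if, moreover, $x(\cdot)$ is always Hölder continuous with exponent $r$ around $\bar q$.

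**(ii)** The point $\bar x$ is *fully stable of order $r$* for a given parameterization if there are $\gamma,\kappa,\ell>0$ such that $M_\gamma$ is single-valued around $(0,\bar q)$, $M_\gamma(0,\bar q)=\bar x$, and

$$\|M_\gamma(v,q)-M_\gamma(v',q')\|\le\kappa\|v-v'\|+\ell\|q-q'\|^r$$

for all $(v,q),(v',q')$ near $(0,\bar q)$.

For $r=\frac12$ and $r=1$ these are the Hölderian and Lipschitzian notions of [14]. Lipschitz continuity of the optimal value is automatic under RCQ [12, Proposition 3.5].

A parameterization has *uniform growth* if there are $c>0$ and a neighborhood $U$ of $\bar x$ such that

$$\Phi(x',q)-\Phi(x,q)-\langle v,x'-x\rangle\ge c\|x'-x\|^2 \tag{2.4}$$

whenever $(v,q)$ is near $(0,\bar q)$, the point $x\in U$ is stationary for $\mathcal P(v,q)$, and $x'\in U$ is feasible for it.

**Proposition 2.2 (known results on uniform growth).**

**(a)** *A parameterization has uniform growth if and only if $\bar x$ is fully stable of order $\frac12$ for it. In that case $M_\gamma(v,q)$ is the only stationary point of $\mathcal P(v,q)$ in $U$ for $(v,q)$ near $(0,\bar q)$.*

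**(b)** *If $\bar x$ is a strongly stable local minimizer, then every parameterization has uniform growth.*

**(c)** *Let $\psi$ be the sum of a $\mathcal C^2$ function and the indicator of a closed convex set, and let $0\in\partial\psi(\bar a)$. Suppose that, for some $c>0$,*

$$\psi(a')\ge\psi(a)+\langle b,a'-a\rangle+c\|a'-a\|^2$$

*for all $a,a'$ near $\bar a$ and all $b\in\partial\psi(a)$ near $0$. Then there is $c'>0$ such that $\langle z,h\rangle\ge c'\|h\|^2$ whenever $z\in\partial^2\psi(\bar a,0)(h)$.*

Part (a) is [14, Theorem 3.4 and Remark 3.5], whose hypotheses follow from RCQ by [12, Proposition 2.2]. Part (b) is contained in [4, Theorem 5.34]. Part (c) is the parameter-free case of [14, Theorems 3.4 and 4.4] and goes back to [16].

## 3 Second-Order Conditions and Uniform Growth

For $\lambda\in\Lambda$, the second-order condition of [14, Theorem 5.6] reads

$$\langle H_\lambda w,w\rangle+\inf\{\langle z,Aw\rangle\mid z\in D^*N_\Theta(\bar y,\lambda)(Aw)\}>0\quad\text{for all } w\ne0, \tag{3.1}$$

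with $\inf\emptyset=\infty$.

This section is preparatory. The first lemma is a coderivative counterpart of Rockafellar's criterion for strong variational sufficiency [18]. Its proof uses the subspaces generated by derivatives of the projection, as in the SC derivatives of Gfrerer and Outrata; see [9].

**Lemma 3.1 (augmented growth).** *Let $\lambda\in\Lambda$. Condition (3.1) holds if and only if there are $c,\rho>0$ such that*

$$\langle H_\lambda w,w\rangle+2\langle\mu,y-y'\rangle+\rho\|Aw-(y'-y)\|^2\ge c\|w\|^2 \tag{3.2}$$

*for all $(y,\mu)\in\operatorname{gph}N_\Theta$ near $(\bar y,\lambda)$, all $y'\in\Theta$ near $\bar y$, and all $w$ near $0$.*

**Proof.** Write $H=H_\lambda$. Assume first (3.2), and set

$$\psi(w,y):=\tfrac12\langle Hw,w\rangle+\tfrac{\rho+1}2\|Aw-y+\bar y\|^2-\langle\lambda,y\rangle+\delta_\Theta(y).$$

Near $(0,\bar y)$, small subgradients of $\psi$ correspond to normals $\mu\in N_\Theta(y)$ near $\lambda$. By (3.2), a small increment $(\Delta w,\Delta y)$ raises $\psi$ above the corresponding linearization by at least

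$$\tfrac c2\|\Delta w\|^2+\tfrac12\|A\Delta w-\Delta y\|^2.$$

This form is positive definite, so Proposition 2.2(c) applies. For $z\in D^*N_\Theta(\bar y,\lambda)(Aw)$, the sum rule [13, Theorem 1.62] gives $(Hw,z)\in\partial^2\psi((0,\bar y),0)(w,Aw)$. Hence (3.1) holds.

Now assume (3.1). Let $\mathcal D(y,\mu)$ be the set of $P\in S(Y)$ such that $0\preceq P\preceq I$ and $(I-P)h\in D^*N_\Theta(y,\mu)(Ph)$ for all $h$. The mapping $\mathcal D$ has closed graph.

**Step 1.** *There are $c,\rho>0$ and a neighborhood $O$ of $(\bar y,\lambda)$ such that*

$$\langle Hw,w\rangle+\langle(I-P)h,Ph\rangle+\rho\|Aw-Ph\|^2\ge2c\|w\|^2 \tag{3.3}$$

*for all $(y,\mu)\in O\cap\operatorname{gph}N_\Theta$, all $P\in\mathcal D(y,\mu)$, and all $w,h$.*

Otherwise there are $P_j\to P\in\mathcal D(\bar y,\lambda)$ with $0\preceq P_j\preceq I$, unit vectors $w_j\to w$, and vectors $h_j$ with

$$\langle Hw_j,w_j\rangle+\langle(I-P_j)h_j,P_jh_j\rangle+j\|Aw_j-P_jh_j\|^2<1/j.$$

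The middle term is nonnegative and equals $\|P_j^{1/2}h_j\|^2-\|P_jh_j\|^2$. Thus $P_jh_j\to Aw$ and, along a subsequence, $P_j^{1/2}h_j\to b$. In the limit,

$$P^{1/2}b=Aw,\qquad \langle Hw,w\rangle+\|b\|^2-\|Aw\|^2\le0.$$

Write the projection of $b$ onto the range of $P$ as $P^{1/2}h$. Then $Ph=Aw$, and $z:=(I-P)h\in D^*N_\Theta(\bar y,\lambda)(Aw)$ satisfies $\langle z,Aw\rangle\le\|b\|^2-\|Aw\|^2$. This contradicts (3.1).

**Step 2.** *A bound for the derivative of the projection.*

The projection $\Pi$ onto $\Theta$ is nonexpansive, and it is the gradient of the convex function

$$\chi(\xi):=\max_{y\in\Theta}\{\langle\xi,y\rangle-\tfrac12\|y\|^2\}.$$

For each $\tau>0$, the map $\xi\mapsto(y,\mu)=(\Pi(\xi),(\xi-\Pi(\xi))/\tau)$ is a bi-Lipschitz parameterization of $\operatorname{gph}N_\Theta$.

If $T=\nabla\Pi(\xi)$ exists, then $T$ is self-adjoint, $0\preceq T\preceq I$, and the tangent cone to the graph at $(y,\mu)$ is the subspace

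$$\{(Th,(I-T)h/\tau)\mid h\in Y\}=\{(Ph,(I-P)h)\mid h\in Y\},$$

where $P:=T\,(T+(I-T)/\tau)^{-1}$. Each vector $((I-P)h,-Ph)$ is orthogonal to this subspace. Hence $P\in\mathcal D(y,\mu)$.

Such points exist in $O$ by Rademacher's theorem. Taking $h=0$ in (3.3) gives $H+\rho A^*A\succeq2cI$. Therefore

$$\langle Kd,d\rangle:=\min_w\{\langle Hw,w\rangle-c\|w\|^2+\rho\|Aw-d\|^2\}$$

defines an operator $K\in S(Y)$. Fix $\tau>0$ with $R:=I-\tau K\succ0$. Fix also an open ball $\mathcal B$ around $\bar y+\tau\lambda$ that the above parameterization maps into $O$.

At points of differentiability in $\mathcal B$, inequality (3.3) yields $\langle KTh,Th\rangle+\tau^{-1}\langle(I-T)h,Th\rangle\ge0$. Equivalently, $\langle RTh,Th\rangle\le\langle Th,h\rangle$. Since

$$2\langle Th,h\rangle\le\langle RTh,Th\rangle+\langle R^{-1}h,h\rangle,$$

we get $T\preceq R^{-1}$ almost everywhere in $\mathcal B$. As $\nabla\chi$ is Lipschitz continuous, it follows that

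$$\chi(\xi')\le\chi(\xi)+\langle\Pi(\xi),\xi'-\xi\rangle+\tfrac12\langle R^{-1}(\xi'-\xi),\xi'-\xi\rangle,\qquad \xi,\xi'\in\mathcal B. \tag{3.4}$$

**Step 3.** *Derivation of (3.2).*

Given $(y,\mu)$ and $y'$ as in the lemma, put $d=y'-y$, $\xi=y+\tau\mu$, and $\xi'=\xi+Rd$. Both points lie in $\mathcal B$, and

$$\Pi(\xi)=y,\qquad\chi(\xi)=\langle\xi,y\rangle-\tfrac12\|y\|^2,\qquad\chi(\xi')\ge\langle\xi',y'\rangle-\tfrac12\|y'\|^2.$$

Substitution in (3.4) gives $\tau\langle\mu,d\rangle+\frac12\langle Rd,d\rangle\le\frac12\|d\|^2$, that is, $2\langle\mu,d\rangle\le\langle Kd,d\rangle$. By the definition of $K$, this implies (3.2). $\triangle$

For nonlinear programs, the need for a second-order condition at every multiplier goes back to Kojima [11].

**Lemma 3.2 (uniform growth with many multipliers).** *The following assertions are equivalent:*

**(i)** *Condition (3.1) holds for every $\lambda\in\Lambda$.*

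**(ii)** *Every parameterization has uniform growth.*

**(iii)** *The affine parameterization has uniform growth.*

**Proof.** Assume (i), and suppose that (2.4) fails with constants $c\downarrow0$ along sequences $x,x'\to\bar x$ and $(v,q)\to(0,\bar q)$. By (2.3), we may assume that the multipliers $\mu$ at $x$ converge to some $\lambda\in\Lambda$. Put $w=x'-x$, $y=G(x,q)$, and $y'=G(x',q)$. Then $y'-y=Aw+o(\|w\|)$. By Taylor's formula for $L(\cdot,q,\mu)$, the left side of (2.4) equals

$$\tfrac12\langle H_\lambda w,w\rangle+\langle\mu,y-y'\rangle+o(\|w\|^2).$$

This contradicts (3.2). Thus (i) implies (ii), which implies (iii).

Assume (iii) with constant $c$, and fix $\lambda\in\Lambda$ and a small $\beta>0$. We verify (3.2). Since $\langle\mu,y-y'\rangle\ge0$, it holds with $\rho=(\|H_\lambda\|+c)/\beta^2$ whenever $\|Aw-(y'-y)\|\ge\beta\|w\|$. In the remaining case $w\neq0$, and we put

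$$u:=y-\bar y,\qquad B:=\big(y'-y-g(\bar x+w)+\bar y\big)\frac{\langle w,\cdot\rangle}{\|w\|^2},\qquad v:=A^*(\mu-\lambda)+B^*\mu.$$

We have $\|B\|\le\beta+O(\|w\|)$. So these parameters are admissible in (2.4) if $\beta$ and the neighborhoods in Lemma 3.1 are small.

For $q=(u,B)$ we have $G(\bar x,q)=y$ and $G(\bar x+w,q)=y'$, and $\bar x$ is stationary for $\mathcal P(v,q)$ with multiplier $\mu$. Hence (2.4) becomes

$$c\|w\|^2\le\big[L_0(\bar x+w,\mu)-L_0(\bar x,\mu)-\langle\nabla_xL_0(\bar x,\mu),w\rangle\big]+\langle\mu,y-y'\rangle.$$

On small neighborhoods the bracket is at most $\frac12\langle H_\lambda w,w\rangle+\frac c2\|w\|^2$. This gives (3.2), and Lemma 3.1 yields (i). $\triangle$

## 4 Pointwise Characterizations of Stability of Order $r$

Condition (3.1) does not distinguish between different orders of stability. For that we need one more limiting construction.

A *test sequence* is a sequence of pairs $(y,\mu),(y',\mu')\in\operatorname{gph}N_\Theta$ with

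$$\mu\ne\mu',\qquad y,y'\to\bar y,\qquad \operatorname{dist}(\mu,\Lambda)\to0,\qquad\operatorname{dist}(\mu',\Lambda)\to0.$$

We always write

$$\Delta y=y'-y,\qquad\Delta\mu=\mu'-\mu,\qquad\sigma=\|\Delta\mu\|,\qquad E=\langle\Delta\mu,\Delta y\rangle\ge0.$$

**Definition 4.1 (singular pairs and the qualification condition of order $r$).** For $r\in[\frac12,1]$, let $\Sigma_r$ be the set of $(d,\zeta)\in Y\times Y$ for which there are a test sequence and positive numbers $s\to0$ with

$$\frac{\Delta y}s\to d,\qquad\frac{\Delta\mu}\sigma\to\zeta,\qquad\frac{E+s^2}{\sigma s^{1/r}}\to0. \tag{4.1}$$

The *qualification condition of order $r$*, denoted by QC($r$), is

$$\big[(Aw,\zeta)\in\Sigma_r,\ \ A^*\zeta=0\big]\ \Longrightarrow\ w=0. \tag{4.2}$$

The set $\Sigma_r$ depends only on $\Theta$, $\bar y$, and $\Lambda$. It is invariant under positive scaling of $d$. Since $\sigma$ is bounded, $\Sigma_{1/2}=\emptyset$. Since $s^{1/r}\le s$ for small $s$, condition (4.1) implies $s=o(\sigma)$ and $E=o(s\sigma)$.

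Here is our main general result.

**Theorem 4.2 (stability of order $r$ without reducibility and nondegeneracy).** *Let $\bar x$ be a stationary point of (1.1) satisfying RCQ, where $\varphi,g$ are $\mathcal C^2$-smooth and $\Theta$ is closed and convex. For each $r\in[\frac12,1]$ the following assertions are equivalent:*

**(i)** *The point $\bar x$ is a local minimizer and is strongly stable of order $r$.*

**(ii)** *The point $\bar x$ is fully stable of order $r$ for every parameterization.*

**(iii)** *The point $\bar x$ is fully stable of order $r$ for the affine parameterization (2.2).*

**(iv)** *Condition (3.1) holds for every $\lambda\in\Lambda$, and QC($r$) holds.*

**Proof.** We begin with the sufficiency of (iv).

**Claim.** *Under (iv), every parameterization admits $\ell>0$ such that $\|x'-x\|\le\ell\|q'-q\|^r$ whenever $q,q'$ are near $\bar q$ and $x,x'$ near $\bar x$ are stationary for $\mathcal P(0,q)$ and $\mathcal P(0,q')$, respectively.*

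Suppose not. Then there are such points $x,x'\to\bar x$ and parameters $q,q'\to\bar q$ with

$$s:=\|x'-x\|>0,\qquad t:=\|q'-q\|=o(s^{1/r}).$$

In particular, $t=o(s)$. Put $\Delta x=x'-x$, $y=G(x,q)$, and $y'=G(x',q')$. Along a subsequence, $\Delta x/s\to w$ with $\|w\|=1$, and the multipliers $\mu,\mu'$ converge to some $\lambda,\lambda'\in\Lambda$. Also $\Delta y=A\Delta x+o(s)$.

Let $\bar H=(H_\lambda+H_{\lambda'})/2$. Stationarity and Taylor's formula give

$$[L(x',q,\mu)-L(x,q,\mu)]+[L(x,q',\mu')-L(x',q',\mu')]=\langle\bar H\Delta x,\Delta x\rangle+o(s^2).$$

Set $b:=G(x,q')-y=O(t)$. The mixed second differences of $\Phi$ and $G$ are $O(st)$. In particular, $G(x',q)=y'-b+O(st)$. Thus the left side above equals $\langle\Delta\mu,b\rangle-E+O(st)$, and so

$$\langle\bar H\Delta x,\Delta x\rangle+E=\langle\Delta\mu,b\rangle+o(s^2). \tag{4.3}$$

Apply (3.2) at $\lambda$ to $(y,\mu),y',\Delta x$, and at $\lambda'$ to $(y',\mu'),y,-\Delta x$. Adding the two inequalities shows that the left side of (4.3) is at least $cs^2+o(s^2)$ for some $c>0$. Hence $s^2=O(\sigma t)$, and in particular $\sigma>0$ eventually.

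Using (4.3) once more, we obtain $E+s^2=O(\sigma t)$. Therefore (4.1) holds along a subsequence, with $d=Aw$ and some unit vector $\zeta$.

Subtracting the stationarity equations gives $\nabla_xG(x,q)^*\Delta\mu=O(s)$. Since $s/\sigma=O(t/s)\to0$, we get $A^*\zeta=0$. This contradicts QC($r$) and proves the Claim.

**(iv)$\Rightarrow$(ii) and (i).** Fix a parameterization. By Lemma 3.2 and Proposition 2.2(a), $M_\gamma(v,q)$ is the locally unique stationary point. It is continuous, it is Lipschitz continuous in $v$ uniformly in $q$, and $M_\gamma(0,\bar q)=\bar x$. Apply the Claim to the parameterization $(\Phi-\langle v,\cdot\rangle,G)$ with parameter $(v,q)$. This shows that $M_\gamma$ is Hölder continuous in $q$ with exponent $r$, uniformly in $v$. Both (ii) and (i) follow.

The implication **(ii)$\Rightarrow$(iii)** is trivial.

**(i) or (iii)$\Rightarrow$(iv).** By Proposition 2.2, either assumption gives uniform growth for the affine parameterization. So (3.1) holds on $\Lambda$ by Lemma 3.2. Either assumption also gives $\ell>0$ such that

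$$\|x'-x\|\le\ell\|u'-u\|^r \tag{4.4}$$

whenever $x,x'$ near $\bar x$ are stationary for the affine problems with small parameters $(v,u,B)$ and $(v,u',B)$, respectively.

Suppose that $(Aw,\zeta)\in\Sigma_r$ with $A^*\zeta=0$ and $\|w\|=1$. Take sequences as in (4.1), and set

$$x':=\bar x+sw,\qquad \eta:=\frac{\Delta\mu}\sigma,$$

$$a:=\frac{\Delta y-g(x')+\bar y}s,\qquad b:=\frac{\nabla_xL_0(x',\mu')-\nabla_xL_0(\bar x,\mu)}\sigma.$$

Then

$$sa=\Delta y-sAw+O(s^2),\qquad\sigma b=A^*\Delta\mu+O(s). \tag{4.5}$$

Hence $a\to0$ and $b\to0$. Define

$$B:=(a-\langle a,\eta\rangle\eta)\langle w,\cdot\rangle-\eta\langle b,\cdot\rangle,$$

$$u:=y-\bar y,\qquad u':=y'-g(x')-sBw,\qquad v:=\nabla_xL_0(\bar x,\mu)+B^*\mu.$$

All four tend to zero. Since $B^*\eta=-b$, we also have $v=\nabla_xL_0(x',\mu')+B^*\mu'$. Thus $\bar x$ is stationary for $(v,u,B)$ with constraint value $y$ and multiplier $\mu$. Likewise, $x'$ is stationary for $(v,u',B)$ with constraint value $y'$ and multiplier $\mu'$.

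By (4.5),

$$u'-u=s(a-Bw)=s\big(\langle a,\eta\rangle+\langle b,w\rangle\big)\eta=\frac{E+O(s^2)}\sigma\,\eta=o(s^{1/r}).$$

Now (4.4) gives $s=o(s)$, a contradiction. Hence QC($r$) holds. $\triangle$

We next compare the case $r=1$ with [14, Theorem 5.6]. That theorem works with the following two conditions, where $T$ denotes the tangent cone.

**(A1)** Near $\bar y$ we have $\Theta=h^{-1}(C)$, where $h$ is $\mathcal C^2$-smooth, $\nabla h(\bar y)$ is surjective, $C$ is closed and convex, and $T_C(h(\bar y))$ is pointed.

**(A2)** $A\mathbb R^n+\operatorname{lin}T_\Theta(\bar y)=Y$.

Strong regularity of $(\bar x,\bar\lambda)$ is equivalent to the following property [7, Section 3G]: the stationary pairs $(x,\mu)$ of the affine problems with $B=0$ have a single-valued Lipschitzian localization in $(v,u)$ around $0$ for $(\bar x,\bar\lambda)$. Consider the condition

$$\text{no test sequence satisfies }\ \Delta y=o(\sigma)\ \text{ and }\ A^*\Delta\mu=o(\sigma). \tag{4.6}$$

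When $\Lambda$ is a singleton, this is the strict graphical derivative form of the second-order qualification condition; see [2] and [9, Theorem 3.1]. Part (b) below is a variant of the primal-dual results of those papers, included for comparison.

**Corollary 4.3 (relationship with strong regularity).** *In the setting of Theorem 4.2, let $\bar\lambda\in\Lambda$.*

**(a)** *Conditions (A1) and (A2) together imply (4.6), and (4.6) implies QC(1). If $\ker A\neq\{0\}$, then QC(1) implies (4.6).*

**(b)** *The point $\bar x$ is a local minimizer with $(\bar x,\bar\lambda)$ strongly regular if and only if (4.6) holds and (3.1) holds on $\Lambda$.*

*In particular, if $\ker A\ne\{0\}$, then Lipschitzian strong stability of a local minimizer is by itself equivalent to strong regularity.*

**Proof.** (a) Assume (A1) and (A2), and suppose that a test sequence violates (4.6), with $\Delta\mu/\sigma\to\zeta$. We have $\mu=\nabla h(y)^*\nu$ and $\mu'=\nabla h(y')^*\nu'$ with $\nu,\nu'$ bounded. Hence $\Delta\mu=\nabla h(y)^*(\nu'-\nu)+o(\sigma)$. So $\zeta$ is orthogonal to $\ker\nabla h(\bar y)=\operatorname{lin}T_\Theta(\bar y)$. Since $A^*\zeta=0$, condition (A2) gives $\zeta=0$, which is impossible.

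In (4.1) we have $\Delta y=O(s)=o(\sigma)$, so (4.6) implies QC(1). Conversely, given a sequence violating (4.6), choose $s>0$ with $\Delta y=o(s)$ and $s=o(\sigma)$. This yields $(0,\zeta)\in\Sigma_1$ with $A^*\zeta=0$. Any nonzero $w\in\ker A$ then violates QC(1).

(b) Assume the two conditions. By (a) and Theorem 4.2, $\bar x$ is a local minimizer, and the stationary point is locally unique and Lipschitz continuous in $(v,u)$. If the multiplier were not unique and Lipschitz continuous, (2.3) would give a test sequence whose parameter increments are $o(\sigma)$. Then $\Delta x$, $\Delta y$, and $A^*\Delta\mu$ would all be $o(\sigma)$, contrary to (4.6).

Conversely, strong regularity makes $\bar\lambda$ isolated in the convex set $\Lambda$, so $\Lambda=\{\bar\lambda\}$. By Robinson's implicit function theorem [17, Theorem 2.1], every parameterization has a locally unique Lipschitzian stationary pair. With (2.3), this gives assertion (i) of Theorem 4.2 for $r=1$, and hence (3.1).

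Finally, along any test sequence $(\bar x,\mu)$ is a stationary pair for $(v,u)=(A^*(\mu-\bar\lambda),y-\bar y)$, and similarly for $(\bar x,\mu')$. Thus $\sigma=O(\|A^*\Delta\mu\|+\|\Delta y\|)$, which is (4.6). $\triangle$

The next example shows that (A1) cannot simply be deleted from [14, Theorem 5.6], and that all the orders in Theorem 4.2 are distinct.

**Example 4.4 (every intermediate order occurs).** Fix $\alpha\in(0,1)$ and let $\omega(t)=|t|^{1+\alpha}/(1+\alpha)$. In $\mathbb R^2$ take

$$\Theta=\operatorname{epi}\omega,\qquad\varphi(x)=\tfrac12\|x\|^2+x_2,\qquad g(x)=(0,x_2),\qquad\bar x=0.$$

Both RCQ and (A2) hold, and $\Lambda=\{(0,-1)\}$. Since $H_\lambda=I$, Lemma 3.1 gives (3.1). We claim that QC($r$) holds exactly when $r\le(1+\alpha)/2$.

The relevant points of the graph are $y=(t,\omega(t))$ and $\mu=\nu(\omega'(t),-1)$ with $\nu$ near $1$. Let a test sequence correspond to $(t_0,\nu_0)$ and $(t_1,\nu_1)$, with $\Delta\mu/\sigma\to(\pm1,0)$. Then $|\omega'(t_1)-\omega'(t_0)|/\sigma\to1$. Since $\omega$ is convex and $\omega'$ is Hölder continuous with exponent $\alpha$,

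$$E\ge\min\{\nu_0,\nu_1\}\,(\omega'(t_1)-\omega'(t_0))(t_1-t_0)\ge c\,\sigma^{1+1/\alpha}.$$

Hence $(E+s^2)/\sigma\ge c\sigma^{1/\alpha}+s^2/\sigma\ge c's^{2/(1+\alpha)}$. This proves QC($r$) for $r\le(1+\alpha)/2$.

For larger $r$, take $t_0=0$, $t_1\downarrow0$, $\nu_0=\nu_1=1$, and $s=t_1^{(1+\alpha)/2}$. Then $\Delta y/s\to0$ and $(E+s^2)/\sigma=2s^{2/(1+\alpha)}$. Thus $w=\zeta=(1,0)$ violates QC($r$).

## 5 Applications to Semidefinite Programming

In this section $Y=S^m$ and $\Theta=S^m_+$. Thus $(y,\mu)\in\operatorname{gph}N_\Theta$ means that $y\succeq0$, $\mu\preceq0$, and $y\mu=0$.

The infimum in (3.1) is computed in [14, Lemma 6.3] on the basis of [5]. Apply that lemma to the nondegenerate problem of minimizing $-\langle\lambda,y\rangle$ over $y\succeq0$. It shows that the infimum of $\langle z,d\rangle$ over $z\in D^*N_\Theta(\bar y,\lambda)(d)$ equals $-2\langle\lambda,d\bar y^\dagger d\rangle$ if $\lambda d$ vanishes on $\ker\bar y$, and $\infty$ otherwise. Here $\bar y^\dagger$ is the pseudoinverse. So (3.1) becomes

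$$\langle H_\lambda w,w\rangle-2\langle\lambda,(Aw)\bar y^\dagger(Aw)\rangle>0\quad\text{if } w\ne0\text{ and }\lambda(Aw)\text{ vanishes on }\ker\bar y. \tag{5.1}$$

It remains to compute $\Sigma_r$. The answer involves the matrix equations

$$\bar y\zeta=0,\qquad\lambda d\lambda=0,\qquad\lambda d\zeta=0,\qquad\zeta(d\zeta)^k=0. \tag{5.2}$$

We first construct complementary matrices with prescribed differences. A *realization* of $(d,\zeta)\in S(V)\times S(V)$ is a family $(X,Z,X',Z')$ of positive semidefinite operators, depending on $\varepsilon\downarrow0$, such that

$$XZ=X'Z'=0,\qquad X'-X=d+O(\varepsilon),\qquad Z-Z'=\zeta+O(\varepsilon).$$

In that case the *swapped* family $(Z',X',Z,X)$ realizes $(\zeta,d)$. Given an orthogonal decomposition $V=V_0\oplus V_1$, the subscripts in $d_1$, $\zeta_1$, $\lambda_1$, $\bar y_0$ denote compressions to these subspaces.

**Lemma 5.1 (bordering).** *Let $\operatorname{rge}\zeta\subset V_1$, and let $(X_1,Z_1,X_1',Z_1')$ realize $(d_1,\zeta_1)$. Let $P\in S(V_0)$ and $\tau>0$ depend on $\varepsilon$ and satisfy $P\succeq\tau I$ and $(1+\|Z_1\|)/\tau=O(\varepsilon)$. Then $(d,\zeta)$ has a realization with $X=\operatorname{diag}(P,X_1)$ and $Z=\operatorname{diag}(0,Z_1)$.*

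**Proof.** Write $d=\begin{pmatrix}a&b\\b^*&d_1\end{pmatrix}$. For small $\varepsilon$ we have $P+a\succ0$ and $C:=(P+a)^{-1}b=O(1/\tau)$. Put

$$X':=\begin{pmatrix}I\\C^*\end{pmatrix}(P+a)\begin{pmatrix}I&C\end{pmatrix}+\operatorname{diag}(0,X_1'),\qquad Z':=\begin{pmatrix}-C\\I\end{pmatrix}Z_1'\begin{pmatrix}-C^*&I\end{pmatrix}.$$

These operators are positive semidefinite, and $X'Z'=0$. Moreover,

$$X'-X=\begin{pmatrix}a&b\\b^*&b^*C+X_1'-X_1\end{pmatrix}=d+O(\varepsilon).$$

Finally, $Z'-\operatorname{diag}(0,Z_1')=O(\|Z_1'\|/\tau)=O(\varepsilon)$, so $Z-Z'=\zeta+O(\varepsilon)$. $\triangle$

**Lemma 5.2 (realization of nilpotent pairs).** *Let $k\ge0$ and $\zeta(d\zeta)^k=0$. For any family $P_\varepsilon\succeq0$ with $P_\varepsilon\zeta=0$, the pair $(d,\zeta)$ has a realization with $X=P_\varepsilon+O(\varepsilon^{-k})$ and $Z=O(\varepsilon^{-k})$.*

**Proof.** We use induction on $k$. If $k=0$, then $\zeta=0$. Write $d=d^+-d^-$ with $d^\pm\succeq0$, and take $X=P_\varepsilon+d^-$, $X'=P_\varepsilon+d^+$, and $Z=Z'=0$.

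Let $k\ge1$ and $V_1=\operatorname{rge}\zeta$. Since $\zeta_1$ is invertible, $d_1(\zeta_1d_1)^{k-1}=0$. Apply the induction hypothesis to $(\zeta_1,d_1)$ with the zero family, and swap. This realizes $(d_1,\zeta_1)$ by operators of size $O(\varepsilon^{1-k})$.

Now use Lemma 5.1 with $\tau=\varepsilon^{-k}$ and $P=P_\varepsilon|_{V_0}+\tau I$. Since $P_\varepsilon$ vanishes on $V_1$, the required estimates follow. $\triangle$

**Theorem 5.3 (singular pairs of the semidefinite cone).** *Let $\Theta=S_+^m$ and $r\in(\frac12,1]$. Then $(d,\zeta)\in\Sigma_r$ if and only if $\|\zeta\|=1$ and (5.2) holds for some $\lambda\in\Lambda$ and some integer $k\ge1$ with $k/(k+1)<r$.*

**Proof.** Put $\theta:=1/r-1\in[0,1)$. The inequality $k/(k+1)<r$ is equivalent to $k\theta<1$.

**Step 1: necessity.** Take sequences as in (4.1), with $\mu\to\lambda\in\Lambda$. Write

$$X=y,\quad X'=y',\quad Z=-\mu,\quad Z'=-\mu',\quad D=\Delta y,\quad W=\Delta\mu=Z-Z'.$$

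With $e:=E/(s\sigma)$, the last condition in (4.1) says that

$$e=o(s^\theta),\qquad s^{1-\theta}/\sigma\to0. \tag{5.3}$$

Complementarity gives $WD=ZX'+Z'X$, and the two summands multiply to zero in either order. Hence, for all $k\ge1$,

$$(WD)^k=(ZX')^k+(Z'X)^k,\qquad(WD)^kW=(ZX')^kZ-(Z'X)^kZ'.$$

The matrices $F=Z^{1/2}X'Z^{1/2}$ and $F'=Z'^{1/2}XZ'^{1/2}$ are positive semidefinite, and $\operatorname{tr}F+\operatorname{tr}F'=E$. Also $(ZX')^kZ=Z^{1/2}F^kZ^{1/2}$, and similarly for $F'$. Since $Z$ and $Z'$ are bounded,

$$\operatorname{tr}(WD)^k=O(E^k),\qquad(WD)^kW=O(E^k). \tag{5.4}$$

Complementarity also gives

$$XW=DZ'=O(s),\qquad ZDZ=ZDW=ZX'Z=O(E).$$

Dividing $XW$ by $\sigma$, $ZDZ$ by $s$, and $ZDW$ by $s\sigma$, we obtain in the limit the first three equations of (5.2).

The first estimate in (5.4), divided by $(s\sigma)^k$, gives $\operatorname{tr}(\zeta d)^k=0$ for all $k\ge1$. So $\zeta d$ is nilpotent. This settles the case $r=1$, with $k=m$.

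If $r<1$, let $k\ge1$ be the largest integer with $k\theta<1$. Then $k\theta\ge1-\theta$. By (5.3) and (5.4),

$$\frac{(WD)^kW}{s^k\sigma^{k+1}}=O\Big(\frac{e^k}\sigma\Big)=o\Big(\frac{s^{1-\theta}}\sigma\Big)\to0.$$

Thus $\zeta(d\zeta)^k=0$.

**Step 2: sufficiency.** Assume (5.2) with $k\theta<1$ and $\|\zeta\|=1$. Let $V_1:=\operatorname{rge}\zeta+\operatorname{rge}\lambda$, which lies in $\ker\bar y$.

The second and third equations of (5.2) give $d_1\lambda_1=0$. The self-adjoint operator $M:=d_1(\zeta_1d_1)^{k-1}$ therefore satisfies $M\lambda_1=0$, and the last equation gives $\zeta_1M\zeta_1=0$. Hence $M=0$. Put

$$\delta:=1/|\log\varepsilon|,\qquad\hat\sigma:=\delta\varepsilon^{k-1},\qquad s:=\delta^2\varepsilon^k.$$

Apply Lemma 5.2 to $(\zeta_1,d_1)$ with $k-1$ in place of $k$ and with $P_\varepsilon=-\lambda_1/\hat\sigma$, and swap. We obtain a realization of $(d_1,\zeta_1)$ with

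$$X_1=O(\varepsilon^{1-k}),\qquad Z_1=-\lambda_1/\hat\sigma+O(\varepsilon^{1-k}).$$

Here $1+\|Z_1\|=O(1/\hat\sigma)$. So Lemma 5.1 applies with $\tau=1/(\varepsilon\hat\sigma)$ and $P=\bar y_0/s+\tau I$. Since $s\tau=\delta$, the resulting realization of $(d,\zeta)$ satisfies

$$sX=\bar y+O(\delta),\qquad\hat\sigma Z=-\lambda+O(\delta).$$

The pairs $(sX,-\hat\sigma Z)$ and $(sX',-\hat\sigma Z')$ thus form a test sequence as $\varepsilon\downarrow0$, with

$$\Delta y=s(d+O(\varepsilon)),\qquad\Delta\mu=\hat\sigma(\zeta+O(\varepsilon)),\qquad\sigma/\hat\sigma\to1.$$

Since $d\zeta$ is nilpotent, $\langle d,\zeta\rangle=0$, and so $E=O(\varepsilon s\hat\sigma)$. As $s/\hat\sigma=\delta\varepsilon$, we conclude that

$$\frac{E+s^2}{\sigma s^{1/r}}=O(\varepsilon s^{-\theta})=O(\varepsilon^{1-k\theta}\delta^{-2\theta})\to0.$$

This verifies (4.1). $\triangle$

Define the *degeneracy index* $k^*$ as the least integer $k\ge1$ for which (5.2) has a solution with

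$$\lambda\in\Lambda,\qquad d=Aw,\quad w\ne0,\qquad 0\neq\zeta\in\ker A^*. \tag{5.5}$$

Put $k^*=\infty$ if there is no such $k$.

Individual solutions of (5.2) may require large $k$. We show that a finite minimum is nevertheless at most $3$. The tool is the following theorem of Barvinok [1]:

> *Let an affine subspace of $S^p$ have a nonempty bounded intersection with $S^p_+$. If its codimension is at most $(t+1)(t+2)/2$ for an integer $t$ with $1\le t\le p-2$, then the intersection contains a matrix of rank at most $t$.*

**Lemma 5.4 (subspaces containing a definite matrix).** *Let a subspace $\mathcal L\subset S^p$ contain a positive definite matrix, with $\dim\mathcal L\ge2$ and $\mathcal L^\perp\ne\{0\}$. Then $aba=0$ for some nonzero $a\in\mathcal L$ and nonzero $b\in\mathcal L^\perp$.*

**Proof.** The convex set $\{a\in\mathcal L\mid a\succeq0,\ \operatorname{tr}a=1\}$ is compact and has positive dimension. Its relative boundary points are singular. So an element $a$ of least rank $l$ in this set has $l\le p-1$.

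Compress $\mathcal L^\perp$ to $\operatorname{rge}a$. The image is orthogonal to $a$, so its dimension is at most $l(l+1)/2-1$. If the compression were injective, then

$$2\le\dim\mathcal L^\perp+1\le l(l+1)/2.$$

The middle number is the codimension of $\{a\in\mathcal L\mid\operatorname{tr}a=1\}$. Barvinok's theorem with $t=l-1$ would then contradict the minimality of $l$.

Hence some nonzero $b\in\mathcal L^\perp$ has zero compression, which means that $aba=0$. $\triangle$

**Lemma 5.5 (values of the degeneracy index).** *We have $k^*\in\{1,2,3,\infty\}$.*

**Proof.** Let $(\lambda,w,\zeta)$ satisfy (5.2) and (5.5) for some $k$. Put $V_1=\operatorname{rge}\zeta+\operatorname{rge}\lambda$ and $V_2=V_1\cap\ker\lambda$, with orthogonal projections $\pi_1,\pi_2$. Define

$$\mathcal W=\{w'\mid\lambda(Aw')\pi_1=0\},\qquad\mathcal Z=\{\zeta'\in\ker A^*\mid\operatorname{rge}\zeta'\subset V_1\}.$$

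Then $(w,\zeta)\in\mathcal W\times\mathcal Z$.

Take any $(w',\zeta')\in\mathcal W\times\mathcal Z$ and put $d'=Aw'$. The first three equations of (5.2) hold for $(d',\zeta')$. Moreover, $a:=\pi_1d'\pi_1$ belongs to $S(V_2)$. With $b:=\pi_2\zeta'\pi_2$ we therefore have

$$\zeta'(d'\zeta')^3=\zeta'(ababa)\zeta'.$$

It suffices to find nonzero $w'$ and $\zeta'$ for which $ababa=0$.

The subspace $\mathcal M=\pi_1(\operatorname{rge}A)\pi_1$ has orthogonal complement $\mathcal Z$ in $S(V_1)$. As $w'$ runs over $\mathcal W$, the matrix $a$ runs over $\mathcal L:=\mathcal M\cap S(V_2)$. Consequently, as $\zeta'$ runs over $\mathcal Z$, the matrix $b$ runs over the orthogonal complement $\mathcal L^\perp$ of $\mathcal L$ in $S(V_2)$.

Let $(a_0,b_0)$ correspond to $(w,\zeta)$. If $a_0=0$ or $b_0=0$, we are done. Otherwise the equality

$$\operatorname{tr}(a_0b_0)^2=\operatorname{tr}(d\zeta)^2=0$$

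shows that neither $a_0$ nor $b_0$ is definite. There are three cases.

- If $\mathcal L$ contains a positive definite matrix, then $\dim\mathcal L\ge2$. Lemma 5.4 gives nonzero $a\in\mathcal L$ and $b\in\mathcal L^\perp$ with $aba=0$.
- If $\mathcal L^\perp$ contains one, the same argument gives nonzero $a,b$ with $bab=0$.
- If neither does, separation gives nonzero positive semidefinite $a\in\mathcal L$ and $b\in\mathcal L^\perp$. Since $\langle a,b\rangle=0$, we have $ab=0$.

In each case $ababa=0$, and the preimages $w',\zeta'$ of $a,b$ are nonzero. Thus $k^*\le3$. $\triangle$

We can now extend the stability assertions of [14, Theorem 6.4] to degenerate programs and to all orders.

**Theorem 5.6 (sharp order of stability for semidefinite programs).** *Let $\bar x$ be a stationary point of (1.1) satisfying RCQ, where $\varphi,g$ are $\mathcal C^2$-smooth and $\Theta=S^m_+$. Put*

$$r^*:=\tfrac12,\ \tfrac23,\ \tfrac34,\ 1\qquad\text{for}\qquad k^*=1,\ 2,\ 3,\ \infty,\quad\text{respectively}.$$

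*For each $r\in[\frac12,1]$ the following assertions are equivalent:*

**(i)** *The point $\bar x$ is a local minimizer and is strongly stable of order $r$.*

**(ii)** *The point $\bar x$ is fully stable of order $r$ for every parameterization, or equivalently for the affine one.*

**(iii)** *Condition (5.1) holds for every $\lambda\in\Lambda$, and $r\le r^*$.*

*In particular, every strongly stable local minimizer is strongly stable of order $r^*$ and of no larger order in $[\frac12,1]$. If it is strongly stable of some order $r>\frac34$, then it is Lipschitzian strongly stable.*

**Proof.** Condition QC($\frac12$) always holds. For $r>\frac12$, Theorem 5.3 shows that QC($r$) fails exactly when $k^*<\infty$ and $k^*/(k^*+1)<r$. By Lemma 5.5, QC($r$) is therefore equivalent to $r\le r^*$. The equivalences now follow from Theorem 4.2.

A strongly stable local minimizer satisfies (5.1) on $\Lambda$ by Proposition 2.2(b) and Lemma 3.2. This gives the last statements. $\triangle$

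**Example 5.7 (all four orders occur).** Let $Z_0\succeq0$, and let $\mathcal K\subset S^m$ be a nonzero subspace with $\mathcal K\cap S^m_+=\{0\}$. On the Euclidean space $\mathcal K^\perp$ consider

$$\text{minimize }\ \tfrac12\|x\|^2+\langle Z_0,x\rangle\ \text{ subject to }\ x\succeq0$$

at $\bar x=0$. Here $A$ is the inclusion, $\ker A^*=\mathcal K$, and $-\Lambda=(Z_0+\mathcal K)\cap S^m_+$. So RCQ holds and (A2) fails. Since $H_\lambda=I$ and $\bar y=0$, condition (5.1) holds.

**(a)** *Order $\frac12$.* Take $\mathcal K=\mathbb R\operatorname{diag}(1,-1,0)$ and $Z_0=0$. The matrix $d=\operatorname{diag}(0,0,1)$ gives $k^*=1$.

**(b)** *Order $\frac23$.* Take $\mathcal K=\mathbb R\operatorname{diag}(1,-1)$ and $Z_0=0$; compare [4, Example 4.54]. Nonzero elements $\zeta\in\mathcal K$ are invertible, so $k^*>1$. The matrix $d$ with all entries $1$ satisfies $d\zeta d=0$, so $k^*=2$.

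**(c)** *Order $1$.* Take $m\ge2$, $\mathcal K=\{I\}^\perp$, and $Z_0=I$. Every admissible $d$ is a nonzero multiple of $I$, so $k^*=\infty$. The multiplier is not unique.

**(d)** *Order $\frac34$.* Take $Z_0=\operatorname{diag}(0,0,1)$, and let $\mathcal K$ consist of the matrices

$$\zeta(a,b)=\begin{pmatrix}a&0&b\\0&b&a\\b&a&0\end{pmatrix},\qquad a,b\in\mathbb R.$$

Then $\mathcal K^\perp=\{d\mid d_{11}+2d_{23}=0,\ d_{22}+2d_{13}=0\}$. Suppose that (5.2) holds with $0\ne d\in\mathcal K^\perp$, $\zeta=\zeta(a,b)\ne0$, and $-\lambda=Z=Z_0+\zeta(\alpha,\beta)$. We first show that $Z=Z_0$.

The equation $ZdZ=0$ excludes rank $3$. Suppose that $Z$ has rank $2$, with kernel spanned by $\xi$. Then $d=\xi f^*+f\xi^*$ for some vector $f$, and $0=Zd\zeta=(Zf)(\zeta\xi)^*$. Both alternatives are impossible:

- If $Zf=0$, then $\xi\xi^*\in\mathcal K^\perp$. Hence $\xi_3^2=\xi^*Z\xi=0$, and the equations of $\mathcal K^\perp$ give $\xi=0$.
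- If $\zeta\xi=0$, then $\det(Z+t\zeta)=0$ for all $t$. So the cubic $\det(Z_0+\zeta(\alpha,\beta))=\alpha\beta-\alpha^3-\beta^3$ vanishes on a line. Its leading terms force this line to be $\alpha+\beta=h$. There the cubic equals $(1+3h)\alpha\beta-h^3$, which is not identically zero.

Thus $Z$ has rank $1$, and its principal $2\times2$ minors give $\alpha=\beta=0$.

The first two rows of $\zeta$ form a matrix $R$ of rank $2$. So $Z_0dZ_0=0$ and $Z_0d\zeta=0$ mean that the third row of $d$ vanishes. Up to scaling, $d=\operatorname{diag}(J,0)$ with $J=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $k=1,2,3$, the matrix $\zeta(d\zeta)^k$ then equals

$$R^*JR,\qquad R^*\operatorname{diag}(b,a)R,\qquad ab\,R^*JR,$$

respectively. The first two never vanish, while the third vanishes for $(a,b)=(1,0)$. Hence $k^*=3$.

## 6 Concluding Remarks

Under RCQ, stability with respect to all $\mathcal C^2$-smooth parameterizations splits into two questions. The second-order condition (3.1), imposed at every multiplier, decides whether the point is a strongly stable minimizer. The conditions QC($r$), which involve only $\Theta$ and first-order data, then decide its order. For general convex sets every order in $[\frac12,1]$ can be the best one, while for the semidefinite cone exactly four can.

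For a prescribed parameterization, such as a shift of the right-hand side alone, Theorem 4.2 guarantees an exponent but need not give the best one. Determining that exponent remains a separate problem. It would also be useful to compute $\Sigma_r$ for the exponential and power cones.
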